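\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exponential scaling of Boolean-weight optimization begins at three training samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Boolean readout of a hardware reservoir can be trained by flipping one weight at a time and keeping the flips that lower the error. In experiments this takes a time linear in the number $N$ of neurons, and it has been argued that this scaling holds for every task. Here, we determine how many training samples are needed to defeat every weight-update rule. With three samples and nonnegative intensities, there are tasks on which the only possible descent from a given start has $2^{\Omega(N)}$ steps. Its error stays above $99\%$ of the initial value and falls to zero at the last step. With two samples, a descent of polynomial length exists from every start. With four samples, the exponential bound holds from a uniformly random start, with probability as close to one as desired, for both exploration rules used in hardware.
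\end{abstract}

\section{Introduction}

A neural network built in analog hardware is hard to train, because its internal state is costly to observe. Reservoir Computing \cite{JH} eases the problem by adjusting only the readout layer. If the readout weights are Boolean, they can be optimized by Coordinate Descent (CD) from the output error alone, as Bueno et al.\ showed in a photonic reservoir \cite{Bueno}.

Andreoli, Chr\'etien, Porte and Brunner \cite{ACPB} report that the error of this procedure decays exponentially and that its duration is proportional to the number $N$ of neurons. They present both properties as independent of the task. Their analysis leads to the estimate
\begin{equation}\label{eq:law}
K\sim \log(1/\epsilon)\,N^{1+\alpha-\beta}
\end{equation}
for the number of epochs needed to reach accuracy $\epsilon$, where $\alpha$ describes the update rule and $\beta$ the neurons' amplitudes. They propose to accelerate learning by acting on these two quantities.

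Local search is known to be slow on some quadratic functions. The error of a reservoir is a special quadratic function, however. Its data are intensities, hence nonnegative, and its rank is at most the number $T$ of training samples. One could therefore hope for a general guarantee when $T$ is small compared with $N$.

Here, we show that no update rule has a polynomial guarantee once $T\ge3$, whereas a suitable rule has one for $T\le2$. We also show that, from $T=4$ on, random initialization does not remove the obstacle.

\section{Boolean learning of the readout}

We use the model analyzed in \cite{ACPB}. The matrix $\E\in\mathbb R_{\ge0}^{T\times N}$ contains the intensities of the $N$ neurons on the $T$ samples, and $\mathcal T\in\mathbb R^T$ is the target. We call $(\E,\mathcal T)$ a \emph{task}. The error of the weights $W\in\{0,1\}^N$ is
\[
\Phi(W)=\Vert \E W-\mathcal T\Vert_2^2 .
\]
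At each epoch an \emph{update rule} probes one index. The corresponding weight is flipped if this strictly lowers $\Phi$, in which case the flip is called \emph{improving}.

Two rules are studied in \cite{ACPB}. The \emph{Markovian} rule probes a uniformly random index. The \emph{greedy} rule probes the index maximizing $U_ib_i$, where the $U_i$ are fresh uniform variables in $[0,1]$. The bias $b_i$ is reset to zero when $i$ is probed and grows by $1/N$ otherwise. We take the initial biases to be independent and identically distributed.

\section{Descent methods on the hypercube}

Over the reals, smoothness and strong convexity make random CD converge geometrically \cite{Nesterov}. Over the hypercube, Haken and Luby \cite{HL} showed that steepest descent on a quadratic function can take exponential time. Sch\"affer and Yannakakis \cite{SY} obtained instances on which every descent from some start is exponentially long, and Papp \cite{Papp} gave a short explicit one.

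Later work has concentrated on sparse interactions. All descents can be exponential for Max-Cut of degree four \cite{MT,MS} and for cubic functions of pathwidth three \cite{KV}, while a bounded vertex cover number makes local search efficient \cite{Kaz}. Sparse examples do not address small $T$. An interaction graph of bounded degree without isolated vertices has an induced matching of size $\Omega(N)$, which forces $\operatorname{rank}(\E^t\E)=\Omega(N)$.

Closer to our question are results in low dimension. The case $T=1$ is the jump neighborhood for two identical machines, where descents have $O(N^2)$ steps \cite{BHW}. Exponentially long descents exist for 3-swaps on two machines \cite{RSV} and for single-point moves in $k$-means on a line \cite{MvR}, when the moves are chosen adversarially. The lower bounds of Manthey et al.\ \cite{MMRS} for Euclidean clustering hold for every rule, but in growing dimension. We know of no earlier quadratic function of bounded rank on which all single-flip descents from some start are exponential.

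Our construction follows the familiar plan of running a subsystem, resetting it and running it again \cite{Papp,KV}, which Vattani \cite{Vattani} carried out in the plane for Lloyd's method. As in \cite{MMRS}, a balance constraint makes insertions and removals alternate. The new ingredient is a way to trigger and reset the subsystem when all weights communicate through three real numbers.

\section{Analysis of the descent}

\subsection{Descents and update rules}

\begin{definition}
A \emph{descent} is a sequence of improving flips that ends at a local coordinatewise minimizer, i.e.\ at weights with no improving flip.
\end{definition}

A lower bound on the length of all descents applies to every update rule, even one that knows the task. For random starts we consider a narrower class.

\begin{definition}
An update rule is \emph{blind} if its sequence of probes is independent of the task and of the initial weights, has a law invariant under permutations of the indices, and almost surely contains every index infinitely often.
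\end{definition}

Both rules of \cite{ACPB} are blind. For the greedy rule, the last condition holds because an index of largest bias is probed with probability at least $1/N$ at every epoch.

\subsection{Main results}

\begin{theorem}\label{th:three}
There is $c>0$ such that for every large $N$ there are a task with $T=3$, whose entries are nonnegative integers of $O(N)$ bits, and weights $W^0$ with the following properties. There is exactly one descent from $W^0$. It has at least $2^{cN}$ flips, it ends at $\Phi=0$, and $\Phi\ge0.99\,\Phi(W^0)$ until its last flip.
\end{theorem}

The number three cannot be lowered.

\begin{theorem}\label{th:two}
There is a polynomial $p$ such that, for every task with $\operatorname{rank}\E\le2$ and all initial weights, some descent has at most $p(N)$ flips. In particular this holds for $T\le2$, whatever the precision of the data.
\end{theorem}

One more sample makes the slow descent typical.

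\begin{theorem}\label{th:four}
For every $\delta>0$ there is $c_\delta>0$ such that for every large $N$ there is a task with $T=4$, whose entries are nonnegative integers of $O(N)$ bits, with the following property. From uniformly random weights, with probability at least $1-\delta$, any given blind rule converges to $\Phi=0$ and makes at least $2^{c_\delta N}$ improving flips on the way.
\end{theorem}

The proofs are in the appendices. For Theorem~\ref{th:three}, a large common intensity turns each flip into a point reflection of the plane. We build cyclic sequences of forced reflections that are interrupted in three places. Repeating such a sequence doubles both its length and its number of interruptions, and the key Lemma~\ref{lem:join} removes an interruption with a bounded number of new neurons. For Theorem~\ref{th:two}, we show that unless the error moves quickly relative to one of polynomially many critical values, the dynamics is one-dimensional and behaves like a sorting procedure.

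\section{Discussion}

On the task of Theorem~\ref{th:three}, a bound $\mathbb E[\Phi(W^k)-\Phi(\bar W)]\le\rho^k(\Phi(W^0)-\Phi(\bar W))$, with $\bar W$ the limit, requires $\rho\ge1-2^{-\Omega(N)}$ for every update rule. Theorem~\ref{th:four} excludes any bound $K\le N^{O(1)}\log(1/\epsilon)$ for blind rules with a random start, because the relative error stays above $2^{-O(N)}$ until the last flip. Multiplying a task by a positive constant does not change the dynamics, so the top eigenvalue of $\E^t\E$, which defines $\beta$, can be given any positive value in these examples. Hence Eq.~\eqref{eq:law} needs further assumptions on the task, whatever its exponents.

The examples use high precision, and they must. With integer data of $B$ bits, every improving flip lowers $\Phi$ by at least one, so a descent has at most $T(N+1)^24^B$ flips. Conversely, padding Theorem~\ref{th:three} with zero columns gives $2^{\Omega(\min(N,B))}$ forced flips. Our results are therefore compatible with the measurements of \cite{ACPB}, which concern one task on analog hardware.

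We have not optimized $c$ or the degree of $p$, and the rule behind Theorem~\ref{th:two} uses knowledge of the task. We leave open whether blind rules are polynomial for $T=2$, and whether Theorem~\ref{th:four} holds for $T=3$.

\section{Conclusion}

A good choice of update rule guarantees polynomial convergence of Boolean CD on all tasks with $T$ samples if and only if $T\le2$. Beyond that point, an explanation of the linear scaling seen in hardware has to use the statistics or the finite resolution of the data. Convexity, nonnegativity and low rank together do not suffice.

\appendix

\section{Proof of Theorem \ref{th:three}}

\subsection{Mirrors, runs and cycles}

For $p=(y,z)$ put $f_s(p)=z+sy$. A \emph{mirror} consists of a vector $V=(s,w)\in\mathbb Z^2$ with \emph{slope} $s>0$ and two thresholds $\alpha^+,\alpha^-\in\mathbb Z+\frac12$ such that
\[
\alpha^++\alpha^-=f_s(V)=w+s^2 .
\]
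A \emph{site} consists of a point $p\in\mathbb Z^2$, a sign $\sigma\in\{+,-\}$, and a state in $\{+,-\}$ for each mirror. We name sites by their points. A mirror is \emph{armed} if its state is $\sigma$, and \emph{active} if in addition $f_s(p)>\alpha^\sigma$. \emph{Firing} an armed mirror replaces $p$ by $V-p$ and reverses both $\sigma$ and the state of that mirror. The mirror remains armed, and
\begin{equation}\label{eq:refl}
f_s(V-p)-\alpha^{-\sigma}=-(f_s(p)-\alpha^\sigma).
\end{equation}
So it is active at exactly one of the two sites. In particular, an active mirror is inactive just after it fires, which we use without further mention.

A \emph{run} is a nonempty finite sequence of sites. At every site but the last, exactly one mirror is active, and firing it gives the next site. At the last site no mirror is active. The first site is the \emph{entry} and the last is the \emph{exit}. A \emph{cycle} is a cyclic list of runs in which the mirror states at each exit equal those at the next entry. The point and the sign may jump between runs. We write $(B,A]$ for the runs that follow $B$, up to and including $A$.

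Each cycle comes with an integer \emph{size} $D$ such that $|y|\le D$ and $|z|\le D^2$ at all sites, and $s\le D$ and $|\alpha^\pm|\le D^2$ for all mirrors. A site $b$ \emph{dominates} a site $p$ of the same sign if $f_s(b)>f_s(p)$ for all real $s\ge D$. This relation is transitive and persists when $D$ grows. A site \emph{leads} a set of runs if it dominates all other sites of its sign in those runs.

\begin{definition}
A cycle is \emph{good} if the entry and exit of each run have the same sign, called the sign of the run, every exit leads its own run, and some exit leads the whole cycle.
\end{definition}

Fix a large even absolute constant $\kappa$. The constants in $O(\cdot)$ in the next three proofs do not depend on $\kappa$. Each operation in these proofs takes $s=\kappa D$, or once $s=\kappa^2D$, where $D$ is the current size. It adds one or two mirrors and a few sites with
\[
s/2\le y\le4s,\qquad -10s^2\le z\le-s^2/4,
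\]
and the new size is $30s$. At a new site, the old mirrors have the same states as at the adjacent old site. Two facts follow from these bounds.
\begin{itemize}
\item No old mirror is active at a new site, since $-s^2/4+4sD<-D^2$.
\item A new site dominates all old sites of its sign, since $30s(s/2-D)>10s^2+D^2$.
\end{itemize}
Thus only the activity of the new mirrors has to be checked.

\begin{lemma}\label{lem:exit}
Let runs $A$ and $B$ have exits $b$ and $b'$ of opposite signs. If $b$ leads $(B,A]$ and $b'$ leads $(A,B]$, then one new mirror extends each of the two runs by one site, and both new exits lead the cycle.
\end{lemma}

\begin{proof}
Let $\sigma$ be the sign of $b$. Take slope $s$ and thresholds $\alpha^\sigma=f_s(b)-\frac12$ and $\alpha^{-\sigma}=f_s(b')-\frac12$, so that $V=(s,-s^2+O(sD))$. Give the mirror state $\sigma$ at the old sites of $(B,A]$ and $-\sigma$ at those of $(A,B]$. Among old sites it is active exactly at $b$ and $b'$. Append $V-b$ to $A$ and $V-b'$ to $B$. \qed
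\end{proof}

\begin{lemma}\label{lem:hand}
In a good cycle, let the exit of $A$ lead the cycle and let $B\ne A$ be the next run. With at most four new mirrors, extending only $A$ and $B$, we obtain a good cycle in which $A$ has sign $+$, $B$ has sign $-$, and both their exits lead the cycle. Each of these exits has a positive abscissa $y$, larger than that of any other site of its sign.
\end{lemma}

\begin{proof}
Let $A$ have sign $\sigma$, entry $a$ and exit $b$. Let $B$ have entry $a'$ and exit $b'$.

\emph{Case 1: $B$ has sign $\sigma$.} Add a mirror with $V=(s,-s^2/2)$ and $\alpha^\sigma=f_s(b)-\frac12$, in state $\sigma$ at all old sites. Among these it is active only at $b$. Append $V-b$ to $A$ and prepend $V-a'$ to $B$, both with sign $-\sigma$. The mirror is active at $V-a'$ by Eq.~\eqref{eq:refl}. Now the exit of $A$ leads $(B,A]$, and $b'$ still leads $B$. Apply Lemma~\ref{lem:exit}. Then $A$ has sign $\sigma$ and $B$ has sign $-\sigma$.

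\emph{Case 2: $B$ has sign $-\sigma$.} Add two mirrors at once. Mirror $e$ is that of Lemma~\ref{lem:exit} with slope $3s$, so $V_e=(3s,-9s^2+O(sD))$. It appends $V_e-b$ to $A$ and $V_e-b'$ to $B$. Mirror $m$ has $V_m=(2s,-3s^2)$ and $\alpha^\pm=s^2/2\pm\frac12$. Prepend $V_m-a$ to $A$ with sign $-\sigma$, and $V_m-a'$ to $B$ with sign $\sigma$. The state of $m$ is $\sigma$ from $a$ to the new entry of $B$, and $-\sigma$ elsewhere.

The value of $f_{2s}$ is $s^2+O(sD)$ at the new entries, $O(sD)$ at old sites, and $-3s^2+O(sD)$ at the new exits. So $m$ is active exactly at the new entries. Mirror $e$ is not armed there: its state is $\sigma$ at the entry of $A$ and $-\sigma$ at the entry of $B$. For $s'\ge30s$, the value of $f_{s'}$ at a new exit exceeds that at a new entry by $s's-6s^2+O(s'D)>0$. Hence both new exits lead the cycle, and both runs have changed sign.

In either case the cycle is good, the sign of $B$ is reversed, $A$ has the opposite sign to $B$, and the exits have the stated properties. One or two applications give $B$ the sign $-$. \qed
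\end{proof}

\begin{lemma}\label{lem:join}
A good cycle with $n\in\{4,5,6\}$ runs can be turned into a good cycle with $n-1$ runs and at least as many sites, by adding a bounded number of mirrors and multiplying the size by a bounded factor.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hand} $n-1$ times, moving forward around the cycle. Then one run $Q$ has sign $-$ and all others have sign $+$. Let $P,Q,J,I$ be consecutive runs. They are distinct, and the exits of $P$ and $Q$ lead the cycle. Let $b$ be the exit of $P$. We will join $P$ to $Q$.

Apply Case 2 above to $Q,J$, and call its parameter $s_1$. Now $Q$ has sign $+$ and $J$ has sign $-$. Let $a$ and $b_Q$ be the new entry and exit of $Q$. Up to errors of at most $s_1/\kappa$, the abscissas of $b,a,b_Q$ are $0,2s_1,3s_1$.

Next apply Lemma~\ref{lem:exit} to $J,I$, and call their new exits $b_J,b_I$. The size is now $D=900\kappa s_1$, and the following hold.
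\begin{itemize}
\item[(a)] The sites $b,a,b_Q,b_J$ have sign $+$, and $b_I$ has sign $-$.
\item[(b)] The site $b$ leads $(I,P]$, and $b_J,b_I$ lead the cycle.
\item[(c)] The site $b_Q$ dominates all other sites of sign $+$ except $b_J$.
\item[(d)] $2y(a)-y(b)-y(b_Q)\ge s_1/2=D/(1800\kappa)$.
\end{itemize}
Put $s=\kappa^2D$ and $t=s+y(a)-y(b)$. Add a mirror $i$ of slope $s$ and a mirror $j$ of slope $t$, defined by
\[
\alpha_i^+=f_s(b)-\tfrac12,\quad \alpha_i^-=f_s(b_I)-\tfrac12,\qquad
V_j=V_i+a-b,\quad \alpha_j^+=f_t(b_Q)+\tfrac12 .
\]
Join $P$ and $Q$ through the new site $u=V_i-b=V_j-a$ of sign $-$, with $i$ firing at $b$ and $j$ firing at $u$. Append $V_j-b_J$ to $J$ and $V_i-b_I$ to $I$. Thus $i$ has state $-$ from $u$ to $b_I$ and state $+$ elsewhere, while $j$ has state $+$ from $a$ to $b_J$ and state $-$ elsewhere. We check that each is active exactly where it fires.

\emph{Mirror $i$ in state $+$.} By (b), it is active only at $b$.

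\emph{Mirror $i$ in state $-$.} By (b), the only old site where it is active is $b_I$. It is inactive at the new exit of $J$, because
\[
f_s(V_j-b_J)=\alpha_i^--\tfrac12+f_s(a)-f_s(b_J)<\alpha_i^- .
\]

\emph{Mirror $j$ in state $+$.} By (b) and (c), it is active only at $b_J$.

\emph{Mirror $j$ in state $-$.} It is inactive at $a$, hence active at $u$ by Eq.~\eqref{eq:refl}. Moreover
\[
f_t(V_j)=s\big(y(b)+y(b_I)\big)+2s\big(y(a)-y(b)\big)+O(D^2).
\]
Since $\alpha_j^-=f_t(V_j)-\alpha_j^+$, property (d) gives, for $\kappa$ large,
\[
\alpha_j^--f_t(b_I)=s\big(2y(a)-y(b)-y(b_Q)\big)+O(D^2)>0 .
\]
As $b_I$ dominates all other old sites of sign $-$, mirror $j$ is inactive at every old site of that sign.

We therefore have a cycle with $n-1$ runs. The joined run has sign $+$ and is led by $b_Q$. The run $J$ has sign $-$ and is led by its new exit. The run $I$ has sign $+$, and its exit leads the cycle because it is the only new site of sign $+$. So the cycle is good. \qed
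\end{proof}

\begin{lemma}\label{lem:double}
A good cycle with three runs and size $D$ yields a good cycle with six runs, twice as many sites, the same number of mirrors, and size $3D$.
\end{lemma}

\begin{proof}
Replace $(y,z)$ by $(2y,4z)$, $(s,w)$ by $(2s,4w)$, and $\alpha^\pm$ by $4\alpha^\pm\pm\frac12$. Runs and domination are preserved, and now $|f_s(p)-\alpha^\sigma|\ge\frac32$ for all mirrors and sites. List the three runs twice. Take one copy of a run whose exit led the cycle, and let $\sigma$ be its sign. Add $(0,1)$ to its sites of sign $\sigma$ and $(0,-1)$ to its other sites. Sums of consecutive points and activity are unchanged, so this is still a run. Its exit now dominates its twin, and hence leads the new cycle. \qed
\end{proof}

Start with no mirrors and three one-site runs of sign $+$, at $(0,0)$, $(0,1)$ and $(0,2)$. This cycle is good. A round consists of Lemma~\ref{lem:double} followed by three applications of Lemma~\ref{lem:join}. After $k$ rounds there are three runs and at least $3\cdot2^k$ sites. Choose the longest run and apply Lemma~\ref{lem:hand} at most three times, ending with this run as $A$.

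We obtain a run of sign $+$ with at least $2^k$ sites, $n=O(k)$ mirrors and size $D=2^{O(k)}$. The abscissa $y^*\ge1$ of its exit exceeds that of all its other sites of sign $+$.

\subsection{From mirrors to neurons}

Add $2D^2$ to every $w_i$, to every $\alpha_i^+$, and to $z$ at all sites of sign $+$. This preserves the run and makes $c_i:=\alpha_i^+-\alpha_i^-$ nonnegative. Put $R=1000nD^2$. Represent mirror $i$ by the nonnegative column
\[
v_i=\Big(2R+\frac{w_i}{2R},\ s_i,\ \frac{c_i}{R}\Big),
\]
with $W_i=1$ if and only if its state is $-$. To a site attach $C=\sum_ic_iW_i$ and
\[
r=\Big(-\sigma\Big(R+\frac z{2R}\Big),\ -\sigma y,\ \frac R2+\frac CR\Big).
\]
Firing an armed mirror $i$ changes $W_i$ by $\sigma$ and $r$ by $\sigma v_i$. Also
\[
\Vert r\Vert^2=\tfrac54R^2+(y^2+z+C)+\Big(\frac{z^2}{4R^2}+\frac{C^2}{R^2}\Big).
\]
The last bracket lies in $[0,\frac14]$ at the sites of the run and after one firing from them. The firing lowers $y^2+z+C$ by
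\[
2f_{s_i}(p)-(w_i+s_i^2)-\sigma c_i=2\big(f_{s_i}(p)-\alpha_i^\sigma\big),
\]
which is an odd integer. So flipping an armed mirror lowers $\Vert r\Vert$ if it is active and raises it otherwise. Flipping an unarmed mirror raises $\Vert r\Vert$, since the first coordinate becomes about $\pm3R$.

Let $r^*$ be the value of $r$ at the exit, and put $\tau=R+y^*-\frac12$. Add the column $v'=(\tau,\tau,0)$ with initial weight $0$, and the nonnegative column
\[
v''=r^*+v'=\Big(y^*-\frac12-\frac{z^*}{2R},\ R-\frac12,\ \frac R2+\frac{C^*}R\Big)
\]
with initial weight $1$. Together with the entry of the run, this defines $W^0$. Choose $\mathcal T$ so that $\E W^0-\mathcal T$ is the value of $r$ at the entry.

Flipping $v'$ is improving if and only if $r_1+r_2+\tau<0$. This quantity is positive at sites of sign $-$. At sites of sign $+$ it equals $y^*-y-\frac12-z/(2R)$, which is negative at the exit and positive elsewhere. Flipping $v''$ at a site of the run raises the error to about $2R^2$. So the descent must follow the run and then flip $v'$, which gives the residual $v''$. There, flipping a mirror makes the first coordinate about $\pm2R$. The only improving flip is that of $v''$, and it gives $\Phi=0$.

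Before this last flip $\Phi=\frac54R^2\pm2R$, which stays above $0.99\,\Phi(W^0)$. The target is a sum of columns, hence nonnegative. Multiplying by $2R$ makes all entries integers of $O(k)$ bits. Take $k$ proportional to $N$ and pad with zero columns. \qed

\begin{remark}\label{rem:strict}
Before padding, every column has a positive first entry, and at every point of the descent each of the possible flips changes $\Phi$ by a nonzero integer.
\end{remark}

\section{Proof of Theorem \ref{th:two}}

Discard zero columns. The columns $v_i$ lie in a plane and have nonnegative inner products, so they lie in a sector of angle at most $\pi/2$. Projecting the target onto that plane changes $\Phi$ by a constant. We may therefore assume $v_i\in\mathbb R^2_{\ge0}$, with polar angles $\theta_i\in[0,\pi/2]$.

Write $r=\E W-\mathcal T$, $|a|=\Vert a\Vert_2$, $\hat a=a/|a|$ and $a\times b=a_1b_2-a_2b_1$. The displacements $d=(1-2W_i)v_i$ are called \emph{available}. The \emph{gain} of $d$ at $r$ is
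\[
g(r,d)=|r|^2-|r+d|^2=-2\ip rd-|d|^2 .
\]

\subsection{The update rule}

Let $\mathcal V$ be the list of the $2N$ vectors $\pm v_i$. Given a length and an arc of directions, sum the members of $\mathcal V$ that are shorter than this length and point into this arc. The set $\mathcal U$ of all such sums contains $0$ and has $O(N^3)$ elements. The \emph{critical values} are $0$, the numbers $|v_i|^2/4$, and the numbers $|P^*|^2$, where
\begin{equation}\label{eq:crit}
g(P^*,a)=g(P^*+u^*,a')=0
\end{equation}
for some linearly independent $a,a'\in\mathcal V$ and some $u^*\in\mathcal U$. There are $O(N^5)$ of them. Let $\Delta(r)$ be the distance from $|r|^2$ to the nearest one.

Put $L=100N^4$ and $\Lambda=L^{C_0}$, where $C_0\ge20$ is a large absolute constant. An improving flip is \emph{fast} if its gain is at least $\Delta(r)/\Lambda$. The rule makes a fast flip whenever there is one, and this closes the current window. The other flips are grouped into \emph{windows} as follows.

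If no window is open, any improving flip opens one. Let $v_*$ be the column of the opening flip, $r_0$ the residual before it, and $R=|r_0|$. Put $w=\hat v_*$ if $|v_*|>R/L^2$, and $w=(1,1)/\sqrt2$ otherwise. Exchange the two coordinates if necessary, so that $w\times r_0\ge0$. Then alternate two kinds of phases.
\begin{itemize}
\item \emph{On-phase.} While switching on some weight is improving, switch on such a weight with the smallest $\theta_i$.
\item \emph{Off-phase.} While switching off some weight is improving, switch off such a weight with the largest $\theta_i$.
\end{itemize}
If the selected column is longer than $v_*$, its flip opens a new window instead. Hence at most $N$ windows occur without a fast flip in between. It remains to bound the number of fast flips and the length of a window.

\subsection{Fast flips}

We use a lemma of Goemans, published by Radzik \cite{Radzik}. If $\gamma\in\mathbb R^m$ and $z_1,\dots,z_q\in\{-1,0,1\}^m$ satisfy $0<2\ip{z_{j+1}}\gamma\le\ip{z_j}\gamma$ for all $j<q$, then $q=O(m\log m)$.

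Charge each fast flip to a nearest critical value $c$. While $\Phi>c$, every $\Lambda$ flips charged to $c$ at least halve $\Phi-c$. While $\Phi<c$, they at least double $c-\Phi$. At most one flip starts at $\Phi=c$. Now $\Phi(W)-c$ is a combination of $O(N^2)$ fixed reals with the coefficients $1$, $W_i$ and $W_iW_j$. By the lemma, $O(\Lambda N^2\log(2N))$ flips are charged to $c$. So the number of fast flips is polynomial in $N$.

\subsection{The geometry of a window}

Suppose that a window has more than $L$ flips. We consider only its first $L$ flips, and call their columns \emph{used}. None of the residuals $r_0,\dots,r_L$ admits a fast flip. Put $\Delta=\Delta(r_0)>0$ and $\Gamma=2L\Delta/\Lambda$. Since $\Delta(r_{t+1})\le(1+1/\Lambda)\Delta(r_t)$, we have $\Delta(r_t)\le2\Delta$, and so
\begin{equation}\label{eq:quiet}
g(r_t,d)\le\Gamma\ \text{ for all available }d,\qquad R^2-\Gamma\le|r_t|^2\le R^2 .
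\end{equation}
The interval $[R^2-\Gamma,R^2]$ contains no critical value. A used column has $|v_m|<2R$, hence $|v_m|<2|r|$ whenever $|r|^2$ lies in this interval. For such $r$ put $\varphi_m=\arccos(|v_m|/2|r|)\in(0,\pi/2)$.

\begin{lemma}\label{lem:strip}
Suppose $|v_*|>R/L^2$. Put $y=(R^2-|v_*|^2/4)^{1/2}$ and $\ell=y/L^8$. Then $|w\times v_m|\le2\ell$ for all used $m$, and $w\times r_t\ge y/2$ for all $t\le L$.
\end{lemma}

\begin{proof}
As $y^2\ge\Delta$, we have $\Gamma\le\ell^2/100$. Write $X\lesssim Y$ if $X\le L^CY$ for an absolute constant $C$ independent of $C_0$. Call a vector \emph{small} if it is shorter than $\ell$, and \emph{large} otherwise. If $d$ is a large flip and $r$ is either of its endpoints, Eq.~\eqref{eq:quiet} gives
\begin{equation}\label{eq:chord}
\Big||\ip r{\hat d}|-\frac{|d|}2\Big|\le\frac{\Gamma}{2\ell},\qquad
0\le R^2-\frac{|d|^2}4-(\hat d\times r)^2\le2\Gamma .
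\end{equation}
The opening flip is large, so $|w\times r_0-y|\le\ell$.

We prove by induction that the lines spanned by consecutive large flips make an angle of at most $\ell/(LR)$. As long as this holds, every flip $d$ has $|w\times d|\le2\ell$, and $|w\times r_t-y|\le3L\ell$. The lemma follows from these two bounds.

Let a large flip go from $Q$ to $P$, and put $a=Q-P$. Let the next large flip $a'$ start at $P'=P+u$, where $|u|\le L\ell$. By induction $|\hat a\times P|$ is within $4L\ell$ of $y$, so Eq.~\eqref{eq:chord} gives $|a|\ge R/(2L^2)$. Write $x_n$ and $x_\perp$ for the components of a vector $x$ along $P$ and perpendicular to $P$, oriented so that $a_\perp>0$. Then
\[
y/(4L^2)\le a_\perp\le3y .
\]
Since $|a'|\le|v_*|$, Eq.~\eqref{eq:chord} gives $|\hat a'\times P|\ge y/2$, and $|\hat a'\times P|\ge R/2$ if $|a'|\le R$. Therefore
\begin{equation}\label{eq:perp}
|a'_\perp|\ge|a'|\,y/(2R),\qquad |a'_\perp|\ge\min(|a'|,y)/2\ge\ell/2 .
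\end{equation}
Call a vector $\xi$ \emph{negligible} if $|\ip\xi P|\lesssim\Gamma$ and $|\xi|\lesssim\Gamma/y$. In that case $|\ip\xi a|\lesssim\Gamma$ and $|\ip\xi{a'}|\lesssim\Gamma|a'_\perp|/y$.

\smallskip
\emph{Step 1: the small flips between $P$ and $P'$.} Put $\eta=4L\ell$ and
\[
S=\{f\in\mathcal V:\ |f|<\ell,\ |\ip fP|\le\eta|f|,\ f_\perp>0\}.
\]
The sum of $S$ belongs to $\mathcal U$. Let $S_0$ consist of the $f\in S$ with $|f|>\Gamma/\ell$. The members of $S\setminus S_0$ are negligible. By Eq.~\eqref{eq:quiet}, a flip $f$ made between $P$ and $P'$ has $|\ip fP|\le\Gamma/2+\eta|f|/2$. If neither $f$ nor $-f$ is in $S$, this gives $\eta|f|<|\ip fP|\le\Gamma$, so $f$ is negligible.

For $f\in S$ we have $f_\perp\ge0.9|f|$ and $|f_na_n|\le3\eta|f|$. Hence $\ip fQ\ge|f|(0.9a_\perp-4\eta)\ge\ell|f|$. For $f\in S_0$ it follows that $g(Q,-f)\ge\ell|f|>\Gamma$, so it is $f$, and not $-f$, that is available at $Q$ and at $P$. Consequently
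\[
u=\sum_{f\in S_1}f+\text{a negligible vector},
\]
where $S_1\subseteq S_0$ consists of the vectors whose columns are flipped an odd number of times between $P$ and $P'$.

\smallskip
\emph{Step 2: there is $u^*\in\mathcal U$ with $u-u^*$ negligible.} For $f\in S$, Eq.~\eqref{eq:perp} gives $|f_na'_n|\le0.1|f||a'_\perp|$, and so
\begin{equation}\label{eq:sign}
\ip f{a'}/a'_\perp\ge|f|/2 .
\end{equation}

Suppose $a'_\perp>0$. As $a'$ is available at $P$, we have $2\ip u{a'}=g(P,a')-g(P',a')\le\Gamma$. By Step 1 and Eq.~\eqref{eq:sign}, $\sum_{f\in S_1}|f|\lesssim\Gamma/y$. So $u$ is negligible, and we take $u^*=0$.

Suppose $a'_\perp<0$. Then $a'\ne a$, so $a'$ is available at $Q$. We claim that $|a'_\perp|\ge10\eta$. Otherwise Eq.~\eqref{eq:perp} gives $|a'|<20\eta$ and $|a'_\perp|\ge|a'|/2$, while Eq.~\eqref{eq:chord} gives $|\ip{a'}P|\le11\eta|a'|$. Then $\ip{a'}Q\le|a'|(44\eta-a_\perp/2)$, and
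\[
g(Q,a')\ge|a'|(a_\perp-108\eta)\ge\ell^2>\Gamma,
\]
contrary to Eq.~\eqref{eq:quiet}. Now any $f\in S_0\setminus S_1$ would be available at $P'+a'$. By the claim and Eq.~\eqref{eq:sign}, its gain there would be at least $|f|(10\eta-2\eta-2L\ell-\ell)>\Gamma$. Hence $S_1=S_0$, and we take for $u^*$ the sum of $S$.

\smallskip
\emph{Step 3: $a$ and $a'$ are nearly parallel.} Put $\tilde P=P'-u^*$. By Step 2, the three numbers $g(\tilde P,a)$, $g(\tilde P+u^*,a')$ and $|\tilde P|^2-R^2$ are $\lesssim\Gamma$ in absolute value.

Suppose $|\hat a\times a'|\ge\ell/L^5$. Let $P^*$ solve Eq.~\eqref{eq:crit} and put $\zeta=\tilde P-P^*$. Then $|\ip\zeta a|\lesssim\Gamma$ and $|\ip\zeta{a'}|\lesssim\Gamma$. So the components of $\zeta$ along and across $a$ are $\lesssim\Gamma/R$ and $\lesssim\Gamma/y$ in absolute value, while those of $\tilde P$ are $\lesssim R$ and $\lesssim y$. Hence
\[
\big||P^*|^2-R^2\big|\lesssim\Gamma=2L\Delta/\Lambda .
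\]
For $C_0$ large, this contradicts the definition of $\Delta$.

Thus $|\hat a\times a'|<\ell/L^5$. As $|a'|\ge\ell$, we get $|\hat a\times\hat a'|<L^{-5}$. The first part of Eq.~\eqref{eq:chord}, applied to both flips, now gives $|a'|\ge|a|-4R/L^5-3L\ell\ge R/(4L^2)$. Therefore $|\hat a\times\hat a'|\le4\ell/(L^3R)$, which completes the induction. \qed
\end{proof}

\begin{lemma}\label{lem:side}
The polar angles $\psi_t$ of the $r_t$ can be chosen so that $\theta_m-\varphi_m<\psi_t<\theta_m+\pi+\varphi_m$ for all used $m$ and all $t\le L$.
\end{lemma}

\begin{proof}
If $|v_*|\le R/L^2$, then $|r_t-r_0|\le R/L$. So $\psi_t$ can be taken within $2/L$ of $[\pi/4,5\pi/4]$, and the claim follows from $\varphi_m\ge\pi/2-1/L$.

Otherwise Lemma~\ref{lem:strip} lets us take $\psi_t\in(\theta_*,\theta_*+\pi)$, where $\theta_*$ is the angle of $v_*$. Suppose $\psi_t\le\theta_m-\varphi_m$, and put $\chi=\psi_t-\theta_*$. Then $\chi+\varphi_m\le|\theta_m-\theta_*|\le\pi/2$, so
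\begin{align*}
|w\times v_m|&\ge2|r_t|\cos\varphi_m\sin(\chi+\varphi_m)\\
&=|r_t|\big(\sin(\chi+2\varphi_m)+\sin\chi\big)\ge w\times r_t\ge y/2 .
\end{align*}
This contradicts Lemma~\ref{lem:strip}. The case $\psi_t\ge\theta_m+\pi+\varphi_m$ is the same with $\chi=\theta_*+\pi-\psi_t$. \qed
\end{proof}

\subsection{The length of a window}

For used $m$ put $A_m=\theta_m+\varphi_m$ and $B_m=\theta_m+\pi-\varphi_m$. By Lemma~\ref{lem:side}, switching $m$ off is improving exactly when $\psi_t<A_m$, and switching it on is improving exactly when $\psi_t>B_m$.

These thresholds vary continuously with $|r|$, but the signs of $A_k-A_m$ and $B_k-B_m$ are constant for $|r|^2\in[R^2-\Gamma,R^2]$. Indeed, a zero of either difference gives a solution of Eq.~\eqref{eq:crit} with $u^*=0$ and hence a critical value, unless $v_k=v_m$.

Write $k\prec m$ if $A_k<A_m$ and $B_k<B_m$. This implies $\theta_k<\theta_m$. An \emph{inversion} is a pair of used indices $k\prec m$ with $W_k=0$ and $W_m=1$.

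\emph{No phase creates an inversion.} Let $k\prec m$. If $k$ is off and switching $m$ on is improving, then so is switching $k$ on, and the rule prefers $k$. If $m$ is on and switching $k$ off is improving, then so is switching $m$ off, and the rule prefers $m$.

\emph{If a phase other than the first destroys no inversion, then every column flipped in the next phase is shorter than its longest column.} Consider an on-phase, and let $m$ be flipped in the next off-phase. Inner products of columns are nonnegative, so switching $m$ off is already improving at the start of that off-phase. No switching off is improving at the start of the on-phase. Hence it becomes improving for $m$ when some $k$ is switched on, where $k\ne m$ and $m$ is on. Just after this flip, $A_k\le\psi_t<A_m$. If $|v_m|\ge|v_k|$, then $\varphi_m\le\varphi_k$, and so
\[
B_m-B_k=A_m-A_k+2(\varphi_k-\varphi_m)>0 .
\]
Then $k\prec m$ and the flip has destroyed an inversion, contrary to assumption. Off-phases are symmetric.

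So at most $N^2/2$ phases destroy an inversion, and after the first phase at most $N$ consecutive phases destroy none. There are thus at most $4N^3$ phases, each with at most $N$ flips. This accounts for at most $1+4N^4<L$ flips, a contradiction. Every window therefore has at most $L$ flips, and the theorem follows. \qed

\section{Proof of Theorem \ref{th:four}}

Put $q=\lceil4/\delta\rceil$. Take the unpadded task of Theorem~\ref{th:three} with $n$ columns $v_i$, where $(1+q+q^2)n\le N$ and the descent has $2^{\Omega(N/q^2)}$ flips. Let it go from $W^0$ to $\bar W$. Put
\[
S=\sum_i\Vert v_i\Vert,\qquad G=10S^2,\qquad M=(NG+S)^2,\qquad H=10nM .
\]
The new task has three kinds of columns:
\begin{itemize}
\item $n$ \emph{core} columns $(v_i,\,W_i^0/(2n))$;
\item $qn$ \emph{$G$-columns} $(G,0,0,0)$;
\item $N-n-qn\ge q^2n$ \emph{$H$-columns} $(0,0,0,H)$.
\end{itemize}
The target is the output obtained with the core weights $\bar W$, all $G$-columns off and all $H$-columns on. Multiplying by $2n$ makes the data integers of $O(N)$ bits.

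Call a $G$-column \emph{wrong} if it is on, and an $H$-column wrong if it is off. With $l$ wrong $G$-columns and $k$ wrong $H$-columns,
\[
\Phi=\Vert r+(lG,0,0)\Vert^2+(kH-\mu)^2 ,
\]
where $r$ is the residual of the three-sample task and $\mu=\sum_i(W_i-\bar W_i)W_i^0/(2n)$. Here $\Vert r\Vert\le S$ and $|\mu|\le\frac12$, and the first term is at most $M$. Three facts follow.
\begin{itemize}
\item[(i)] Flipping a $G$-column or an $H$-column is improving if and only if it is wrong.
\item[(ii)] If $k\ge1$ and $W_i^0=1$, switching $i$ on lowers $\Phi$ by at least $(2H-1)/(2n)-M>0$.
\item[(iii)] If $l\ge1$ and $W_i^0=0$, switching $i$ off lowers $\Phi$ by at least $2G-S^2>0$, since the first entry of $v_i$ is at least $1$.
\end{itemize}

Order the indices by the time of their first probe. For a blind rule this order is uniform and independent of the initial weights. Consider the event that all core indices come before the last initially wrong $G$-column, which in turn comes before the last initially wrong $H$-column. Let $X$ and $Y$ be the initial values of $l$ and $k$. A binomial variable $Z$ with parameters $m$ and $\frac12$ has $\mathbb E[1/(1+Z)]\le2/(m+1)$. So the event fails with probability at most
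\[
\mathbb E\Big[\frac n{n+X}\Big]+\mathbb E\Big[\frac{qn}{qn+Y}\Big]\le\frac2q+\frac2q\le\delta .
\]

On this event, (i)--(iii) show that the core weights equal $W^0$ at the moment when $l$ reaches $0$. From then on, while $k\ge1$, the core weights with $W_i^0=1$ stay on, and the others have the same gains as in the three-sample task. So the core can only advance along its unique descent. Once $k=0$, we have $\Phi=\Vert r\Vert^2+\mu^2$ with $\mu^2\le\frac14$. By Remark~\ref{rem:strict}, the improving flips are then exactly those of the three-sample task. The rule therefore performs the entire descent from $W^0$ to $\bar W$, and $\Phi$ vanishes only at its end. \qed

\end{document}
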